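\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\J{{\mathcal J}}
\def\I{{\mathcal I}}
\def\ve{\varepsilon}
\def\la{\lambda}
\def\co{\operatorname{co}}
\def\dv{\operatorname{div}}

\begin{document}
\title[Branching of steepest descent trajectories]{Lower Envelopes and
Branching of Steepest Descent Trajectories in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study steepest descent trajectories in $\R^n$ when the generating
set of the order depends on the point, for objectives whose
differential is locally Lipschitz and has constant range. Uniform
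Denjoy--Carleman bounds on the lower envelopes guarantee uniqueness of
trajectories if and only if the class is quasianalytic. In every other
class uniqueness can fail on an open set of initial points, even for
two linear objectives on the plane with the Pareto order. For uniformly
$C^2$ envelopes and $C^3$ objectives we prove that the reciprocal of
the first branching time is locally square integrable. Examples in
$\R^3$ show that this is optimal in every non-quasianalytic class.
\end{abstract}
\maketitle

\section{Introduction}

A descent method in vector optimization uses the ordering cone through
a set which generates its polar cone \cite{DS}. If the order is allowed
to vary, one has a family of generating sets $\J_a$, and this family is
described by its lower envelopes $\I x(a)=\min\{x^*(x):x^*\in\J_a\}$.
G\"o\u{g}\"u\c{s} \cite{G} related the continuity of the envelopes to
the $c$-regularity of the family and deduced that the steepest descent
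direction of a $c$-regular family is continuous. Suppose that the
parameter $a$ is the current point of $\R^n$, as it is in optimization
with a variable order \cite{BB}. The steepest descent direction is then
a continuous vector field, and by Peano's theorem a trajectory starts
at every point. We ask how far this conclusion improves when the
envelopes are more than continuous. In particular, how smooth must they
be for the starting point to determine the trajectory?

We measure smoothness by bounds on the derivatives of $\I x$ which are
uniform for $\|x\|\le1$. The differential of the objective is assumed
to be locally Lipschitz and to have constant range. This covers all
affine objectives, and finitely many $C^2$ objectives with linearly
independent gradients. For such objectives a fixed generating set gives
a locally Lipschitz field, so any loss of uniqueness is caused by the
variation of $\J_a$.

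It turns out that infinite differentiability is not enough. In Section
\ref{Sec:QA} we prove that trajectories are unique if the envelopes
satisfy the bounds of a quasianalytic Denjoy--Carleman class (Theorem
\ref{Th:Unique}). For every non-quasianalytic class, for example every
Gevrey class of order greater than one, we construct a family in that
class and two open sets in the plane such that each point of the first
is joined by a trajectory to each point of the second (Theorem
\ref{Th:Plane}). In this example the two objectives are linear and the
cone is always $\R^2_+$. Only its generating set moves.

One can then ask how soon trajectories separate. Let $T(a)$ be the
first branching time of the trajectories starting at $a$. In Section
\ref{Sec:Time} we show that $1/T\in L^2_{loc}$ in every dimension,
provided the envelopes are uniformly $C^2$ and the objective is also
$C^3$ (Theorem \ref{Th:L2}). Thus almost every trajectory is unique for
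a while. In $\R^3$, with varying cones, no non-quasianalytic class
allows the square to be replaced by any function of faster growth
(Theorem \ref{Th:Sharp}). Finally, Example \ref{Ex:Pointwise} shows that
uniformity in $x$ is needed: a $c$-regular family may have branching
trajectories although each of its envelopes is real analytic.

The closest earlier results concern the Pareto cone generated by the
standard simplex \cite{FS}. Svaiter \cite{S} proved that for Lipschitz
gradients the direction is locally H\"older continuous with optimal
exponent $1/2$, and Huang and Chen \cite{HC} give a Lipschitz estimate
for affinely independent gradients. The corresponding flow was studied
by Attouch, Garrigos and Goudou \cite{AGG}. Its uniqueness near points
where the gradients degenerate is a different question, which we do not
treat. Our trajectories are slow solutions of a differential inclusion
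in the sense of \cite{AC}. A contrast between smooth and analytic data
is also known for mechanical systems with unilateral constraints
\cite{Bal}.

The proof of Theorem \ref{Th:Unique} combines a classical interpolation
inequality with Osgood's argument, in the spirit of Bang's approach to
quasianalyticity \cite{Bang}. In Section \ref{Sec:Time} we use the idea
of Caravenna and Crippa \cite{CC}, see also \cite{BCD}, that a Lipschitz
estimate whose constant depends on only one of the two points gives
uniqueness of trajectories. We have no bound on the compression of the
flow, and we replace it by a stopping argument. The examples, which
occupy Sections \ref{Sec:Cascade} and \ref{Sec:Examples}, rest on the
following observation. Add to a flat face of a convex set a vertex at
height $r$, in two positions far from each other. The two sets obtained
are $r$-close, but Minkowski interpolation between them slides the
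vertex over a distance of order one.

\section{Smooth families of generating sets}\label{Sec:Families}

All spaces are real. Let $A\subset\R^n$ be open and let $X$ be a normed
space. For $a\in A$ let $K_a\subset X$ be a closed convex pointed cone,
and let $\J_a\subset X^*$ be a nonempty convex weak-$*$ compact set
which generates the positive polar cone $K_a^+$. The gauge function is
\[G(a,x)=\max\{x^*(x):x^*\in\J_a\}=-\I(-x)(a).\]
For a $C^1$ map $F:A\to X$ the \emph{steepest descent direction}
$\nu(a)$ is the unique minimizer of
\[G(a,DF(a)v)+|v|^2/2,\qquad v\in\R^n,\]
where $|\cdot|$ is the Euclidean norm. A \emph{trajectory} is a $C^1$
curve $\gamma$ in $A$ with $\gamma'=\nu(\gamma)$. The \emph{branching
time} $T(a)\in[0,\infty]$ is the infimum of the numbers $s$ for which
there are trajectories $\gamma_1,\gamma_2$ on $[0,s]$ with
$\gamma_1(0)=\gamma_2(0)=a$ and $\gamma_1(s)\ne\gamma_2(s)$.

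This definition applies to any continuous vector field, and $T$ is then
a Borel function. Indeed, fix $s$, an integer $k$ and a compact subset
of $A$. The points from which two trajectories start, stay in this
subset on $[0,s]$ and end at distance at least $1/k$ form a compact
set, by the Arzel\`a--Ascoli theorem. Each set $\{T<\tau\}$ is a
countable union of such sets.

A \emph{weight sequence} $M$ is given by $M_0=1$ and
$M_k=\mu_1\cdots\mu_k$, where $\mu_k$ is nondecreasing and $M_k\ge k!$.
Note that $M_iM_k\le M_{i+k}$. It is \emph{quasianalytic} if
$\sum1/\mu_k=\infty$. By the Denjoy--Carleman theorem this agrees with
the usual meaning of the word \cite[Section 1.3]{H}. For instance,
$\mu_k=k$ and $\mu_k=k\log(k+e)$ are quasianalytic, while
$\mu_k=k\log^2(k+e)$ is not.

We say that $\J$ is \emph{of class $C^M$} if its envelopes are smooth
and each point of $A$ has a neighborhood on which
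\begin{equation}\label{Eq:Class}
|\partial_a^\beta G(a,x)|\le CB^{|\beta|}M_{|\beta|}\|x\|
\end{equation}
for all $x\in X$ and all multi-indices $\beta$, with some constants
$C,B$. We say that $\J$ is \emph{of class $C^2$} if its envelopes are
$C^2$ and locally $|\partial_a^\beta G(a,x)|\le C\|x\|$ for
$|\beta|\le2$. In both cases $G(a,\cdot)$ is sublinear and hence
Lipschitz, locally uniformly in $a$. Below, $c$ and $C$ denote positive
constants which may change from line to line.

Suppose that $\J$ is of class $C^2$, that $DF$ is locally Lipschitz,
and that $DF$ has \emph{constant range}, that is, the space
$Y=DF(a)\R^n$ does not depend on $a$. If $Y=\{0\}$, then $\nu=0$, so we
disregard this case. Fix an inner product on $Y$, regard $L(a)=DF(a)$
as a map onto $Y$, and put $Q=(LL^*)^{-1}$. The shortest solution of
$Lv=y$ is $L^*Qy$, and its squared length is $\langle Qy,y\rangle$.
Hence $\nu(a)=L(a)^*Q(a)y(a)$, where $y(a)$ minimizes
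\[\kappa(a,y)=G(a,y)+\langle Q(a)y,y\rangle/2,\qquad y\in Y.\]
Let $m(a)$ be the minimum. Since $m(a)\le\kappa(a,0)=0$, the map $y$ is
locally bounded. By strong convexity and the Lipschitz continuity of
$L^*Q$, for $a,b$ in a small ball and $y\in Y$ we have
\begin{align}
\kappa(a,y)&\ge m(a)+c|y-y(a)|^2,\label{Eq:Strong}\\
|\nu(a)-\nu(b)|&\le C\big(|y(a)-y(b)|+|a-b|\big).\label{Eq:NuY}
\end{align}

\section{Quasianalytic envelopes}\label{Sec:QA}

\begin{Lemma}\label{Lem:Scale}
Let $\J$ be of class $C^M$ and let $DF$ be locally Lipschitz with
constant range. For each $a_0\in A$ there are $R,C>0$ such that
\[|\nu(a)-\nu(b)|\le C\mu_ke^{-k}\]
whenever $k\ge2$, $a,b\in B(a_0,R)$ and $|a-b|\le e^{-k}$.
\end{Lemma}

\begin{proof}
Choose $R$ so that the estimates of Section \ref{Sec:Families} hold on
$B(a_0,2R)$. Let $h=|a-b|>0$, $r=|y(a)-y(b)|$ and
$\phi=G(\cdot,y(a))-G(\cdot,y(b))$. We apply \eqref{Eq:Strong} at $a$
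and at $b$ and add. The quadratic terms contribute
\[\tfrac12\big\langle(Q(b)-Q(a))(y(a)-y(b)),\,y(a)+y(b)\big\rangle,\]
and therefore
\begin{equation}\label{Eq:TwoPoint}
2cr^2\le\phi(b)-\phi(a)+Chr.
\end{equation}

Take a point $a'$ of the segment $[a,b]$ and put
$f(s)=\phi(a'+s(b-a)/h)$ for $|s|\le R$. Then $|f|\le Cr$ and, after
increasing $B$, we have $|f^{(k)}|\le CB^kM_k$ and $B\ge1/R$. Let
$\ve=k/(e^2BM_k^{1/k})$. Since $M_k\ge k!\ge(k/e)^k$, we have
$\ve\le R$, and the Taylor polynomial $P$ of $f$ at $0$ of degree $k-1$
satisfies
\[|P|\le Cr+CB^kM_k\ve^k/k!\le C(r+e^{-k})\quad\text{on }[-\ve,\ve].\]
Bernstein's inequality $|P'(0)|\le(k/\ve)\max_{[-\ve,\ve]}|P|$ and the
bound $M_k^{1/k}\le\mu_k$ give $|f'(0)|\le C\mu_k(r+e^{-k})$. We
integrate along $[a,b]$ and obtain from \eqref{Eq:TwoPoint} that
\[r^2\le C\mu_kh(r+e^{-k}),\]
with $C$ independent of $k$. So either $r\le e^{-k}$ or
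$r\le2C\mu_kh$. The lemma follows from \eqref{Eq:NuY}.
\end{proof}

\begin{Theorem}\label{Th:Unique}
Let $M$ be quasianalytic, let $\J$ be of class $C^M$, and let $DF$ be
locally Lipschitz with constant range. Then two trajectories which
agree at one time agree on their common interval of definition. In
particular, $T\equiv\infty$.
\end{Theorem}

\begin{proof}
It suffices to consider trajectories $\gamma_1,\gamma_2$ on $[0,s_0]$
which start at $a_0$ and stay in the ball of Lemma \ref{Lem:Scale};
negative times are treated in the same way. Suppose that they differ.
For large $k$ let $s_k$ be the first time when
$|\gamma_1-\gamma_2|=e^{-k}$. By the lemma,
\[e^{-k}-e^{-k-1}\le C\mu_ke^{-k}(s_k-s_{k+1}).\]
Thus $s_k-s_{k+1}\ge c/\mu_k$. These differences have a finite sum,
which contradicts quasianalyticity.
\end{proof}

\begin{Remark}
If $\J_a$ does not depend on $a$, then $\phi$ is constant, and
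\eqref{Eq:TwoPoint} shows that $\nu$ is locally Lipschitz.
\end{Remark}

\section{The branching time}\label{Sec:Time}

We begin with an estimate for general vector fields.

\begin{Proposition}\label{Prop:Field}
Let $V\in W^{1,2}(\R^n,\R^n)$ be continuous with compact support.
Suppose that $g:\R^n\to[0,\infty]$ is lower semicontinuous and locally
integrable, and that $|V(b)-V(a)|\le g(a)|b-a|$ for all $a\ne b$. Then
the branching time $T_V$ of $V$ satisfies
\[\int_{\R^n}T_V^{-2}\le e^2\int_{\R^n}|\dv V|^2.\]
\end{Proposition}

\begin{proof}
Fix $\tau>0$ and put $I=\int(|\dv V|-1/\tau)_+$. Let $V_k$ be
mollifications of $V$ which converge uniformly to $V$, and let $\Omega$
be a closed ball containing the supports of all these fields. Outside
$\Omega$ we have $T_V=\infty$. The flow $X_k(s,a)$ of $V_k$ preserves
$\Omega$ and has Jacobian
\[D_k(s,a)=\exp\int_0^s\dv V_k(X_k(s',a))\,ds'.\]
By Jensen's inequality the function $f_k=(|\dv V_k|-1/\tau)_+$ has
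integral at most $I$.

Let $S_k$ be the set of points $a$ for which $D_k(\cdot,a)$ takes the
value $e^{-2}$ on $[0,\tau]$. If this first happens at time $s_1$, then
$2\le1+\int_0^{s_1}f_k(X_k)\,ds$, and $D_k\ge e^{-2}$ on $[0,s_1]$.
Therefore
\[1\le e^2\int_0^\tau f_k(X_k)D_k\,ds\quad\text{on }S_k.\]
Integration in $a$ and a change of variables give
$|S_k|\le e^2\tau I$. Outside $S_k$ we have $D_k\ge e^{-2}$ on all of
$[0,\tau]$, so
\[\int_{\Omega\setminus S_k}\int_0^\tau g(X_k)\,ds\,da
\le e^2\tau\int_\Omega g.\]
Hence, for $N>0$, the set
$S_{k,N}=\{a\in\Omega:\int_0^\tau g(X_k)\,ds>N\}$ has measure at most
$e^2\tau(I+N^{-1}\int_\Omega g)$.

Suppose that $a\in\Omega\setminus S_{k,N}$ for infinitely many $k$. A
subsequence of the corresponding curves $X_k(\cdot,a)$ converges
uniformly on $[0,\tau]$ to a trajectory $\gamma$ of $V$. Lower
semicontinuity and Fatou's lemma give $\int_0^\tau g(\gamma)\,ds\le N$.
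Any other trajectory $\tilde\gamma$ from $a$ satisfies
\[|\tilde\gamma(s)-\gamma(s)|
\le\int_0^sg(\gamma)|\tilde\gamma-\gamma|\,ds',\]
so it coincides with $\gamma$ by Gronwall's lemma. Thus
$\{T_V<\tau\}\subset\liminf_kS_{k,N}$. Using Fatou's lemma again and
letting $N\to\infty$, we get $|\{T_V<\tau\}|\le e^2\tau I$. Taking
$\tau=1/\la$, we conclude that
\begin{align*}
\int T_V^{-2}&=\int_0^\infty2\la\,|\{T_V<1/\la\}|\,d\la\\
&\le2e^2\int_0^\infty\!\!\int(|\dv V|-\la)_+\,da\,d\la
=e^2\int|\dv V|^2.\qedhere
\end{align*}
\end{proof}

\begin{Theorem}\label{Th:L2}
Let $\J$ be of class $C^2$, and let $F$ be a $C^3$ map whose
differential has constant range. Then $1/T\in L^2_{loc}(A)$. In
particular, $T>0$ almost everywhere, and the points of a compact subset
of $A$ at which $T<\tau$ form a set of measure $o(\tau^2)$ as
$\tau\to0$.
\end{Theorem}

\begin{proof}
We work in a small ball $B(a_0,6R)$. The second derivatives of
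$\kappa(\cdot,y)$ are bounded there, uniformly for bounded $y$. Let
$p(a)$ be the gradient of $\kappa(\cdot,y(a))$ at $a$. By
\eqref{Eq:Strong} and Taylor's formula,
\[m(b)+c|y(a)-y(b)|^2\le\kappa(b,y(a))
\le m(a)+\langle p(a),b-a\rangle+C|b-a|^2.\]
In view of \eqref{Eq:NuY} there are constants $C_1,C_2$ such that
$\Phi(a)=C_2|a|^2-C_1m(a)$ and $q(a)=2C_2a-C_1p(a)$ satisfy
\begin{equation}\label{Eq:Bregman}
|\nu(b)-\nu(a)|^2\le\Phi_a(b):=\Phi(b)-\Phi(a)-\langle q(a),b-a\rangle.
\end{equation}
So $\Phi$ has a supporting affine function at every point. It is
therefore convex and continuous, and $\nu$ is continuous as well.

From \eqref{Eq:Bregman} we get
$|\nu(a+h)-\nu(a)|^2\le\Phi(a+h)+\Phi(a-h)-2\Phi(a)$. Integrate against
a nonnegative test function and move the second difference onto the
test function. The result is $O(|h|^2)$, so $\nu\in W^{1,2}_{loc}$.

Let $\mathcal M$ be the centered Hardy--Littlewood maximal function of
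the finite positive measure obtained by restricting $\Delta\Phi$ to
$B(a_0,5R)$. It is lower semicontinuous, and $\sqrt{\mathcal M}$ is
locally integrable by the weak type $(1,1)$ inequality. Let
$a\in B(a_0,R)$ and $\varrho<4R$. Since $\Phi_a(a)=0$, the mean value of
$\Phi_a$ on $\partial B(a,\varrho)$ is
\[\int_0^\varrho\frac{\Delta\Phi(B(a,s))}{|\partial B(a,s)|}\,ds
\le\frac{\varrho^2}{2n}\mathcal M(a).\]
Let $b\in B(a_0,R)$ and $d=|b-a|>0$. As $\Phi_a$ is convex and
nonnegative, $\Phi_a(b)$ is at most its mean on $B(b,d)$, which is at
most $2^n$ times its mean on $B(a,2d)$. By \eqref{Eq:Bregman},
\[|\nu(b)-\nu(a)|\le C\sqrt{\mathcal M(a)}\,|b-a|.\]

Take a smooth function $\psi$ supported in $B(a_0,R)$ and equal to $1$
on $B(a_0,R/2)$. Proposition \ref{Prop:Field} applies to $V=\psi\nu$
with $g=C(1+\sqrt{\mathcal M})$. Since $\nu$ is locally bounded, there
is $\tau_0>0$ such that $\min(T,\tau_0)=\min(T_V,\tau_0)$ on
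$B(a_0,R/4)$. Hence $1/T$ is square integrable on this ball.
\end{proof}

\section{Merging and branching of trajectories}\label{Sec:Cascade}

In this section $M$ is not quasianalytic and $n$ is $2$ or $3$. The
first coordinate of a point is denoted by $t$ and the last one by $z$.
We write $\bar v$ for the vector $v$ with the sign of its last
coordinate changed. If $H$ is a sublinear function on $\R^n$, let
$\nu[H]$ be the minimizer of $H(v)+|v|^2/2$. We will use three
elementary facts.

$N1$: The vector $-\nu[H]$ lies in the compact convex set whose support
function is $H$. If $\langle p,\cdot\rangle\le H$ with equality at
$-p$, then $\nu[H]=-p$.

$N2$: If $H-\tilde H$ is $\ve$-Lipschitz, then
$|\nu[H]-\nu[\tilde H]|\le\ve$.

$N3$: If $H$ is jointly continuous in $v$ and finitely many real
parameters, then $\nu[H]$ is continuous in the parameters.

The first is the optimality condition $-v\in\partial H(v)$. The second
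follows by adding the two strong convexity inequalities. The third
holds because the minimizers are unique and locally bounded.

Both of our main examples come from one construction, so we list the
properties which it needs. Let $0<\ell\le1/4$. A \emph{model with
spacing $\ell$} consists of a set $\Theta\subset(-1/4,1/4)$ and of
continuous functions $H_0(z,v)$ and $H_{\la,r}(z,v)$ on $\R\times\R^n$,
where $\la\ge1$ and $0<r\le\ell$. They are sublinear in $v$ and smooth
in $z$, and they satisfy the following conditions.

$H1$: $H_0(z,\bar v)=H_0(z,v)$. For $|z|<1/2$ each function of the
model is the support function of a subset of
$\{p:|p|\le5,\ p_1\le-1/2\}$.

$H2$: $|\partial_z^k(H_{\la,r}-H_0)(z,v)|\le r\la^k|v|$ for all
$k\ge0$.

$H3$: Let $H=\sum w_iH_{\la_i,r_i}(z,\cdot)$ be a finite convex
combination with $\la_i\le\la$ and $r_i\ge r$. If $\theta\in\Theta$ and
$|z-\theta|\le r/(100\la^2)$, then
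\[\nu_n[H]=-\sum w_i\sin\la_i(z-\theta).\]

$H4$: If $\theta\in\Theta$ and $H$ is a countable convex combination of
$H_0(\theta,\cdot)$ and the functions $H_{\la,r}(\theta,\cdot)$, then
$\nu_n[H]=0$.

Thus $H_{\la,r}$ attracts a thin strip to $z=\theta$ at the rate $\la$.
We will apply these functions one after another with $\la\to\infty$.
The convergence of $\sum1/\mu_k$ lets us do this in finite time.

\begin{Proposition}\label{Prop:Cascade}
Let $\tau\in\{1,1/2,1/4,\dots\}$ and $\eta>0$. There is
$\ell\in(0,1/4]$ such that for every model with spacing $\ell$ there is
a continuous function $H(t,z,v)$, smooth in $(t,z)$, with the following
properties.

a. $H$ has period $6\tau$ in $t$ and equals $H_0$ for $t$ near $3\tau$.
For each $t$, either $H(t,z,v)$ or $H(t,z,\bar v)$ is a countable
convex combination of the functions of the model.

b. $|\partial_{t,z}^\beta(H-H_0)|\le\eta\,4^{|\beta|}M_{|\beta|}|v|$
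for all $\beta$.

c. Let $\xi(t,z)=\nu_n[H(t,z,\cdot)]/\nu_1[H(t,z,\cdot)]$ for
$|z|<1/2$, and let $\delta=2^{-25}\ell\tau^2$. If $\theta\in\Theta$,
$t',t''\in[5\tau/3,2\tau]$ and $z',z''\in[\theta-\delta,\theta+\delta]$,
then the equation $dz/dt=\xi(t,z)$ has a solution on $[-t',t'']$ with
$z(-t')=z'$ and $z(t'')=z''$.
\end{Proposition}

Note that part a, together with $H1$, $N1$ and $N3$, gives
$1/2\le\nu_1\le5$ for $|z|<1/2$ and shows that $\xi$ is continuous and
bounded.

\begin{proof}
\emph{Step 1. A cutoff function.} We use \cite[Theorem 1.3.5]{H}: if
$\alpha_0\ge\alpha_1\ge\dots>0$ have a finite sum $\alpha$, there is a
smooth function $u\ge0$ supported in $[0,\alpha]$ with $\int u=1$ and
$|u^{(k)}|\le2^k/(\alpha_0\cdots\alpha_k)$. Take
$\alpha_i=\min(\ve,1/\mu_{i+1})$ with $\ve$ so small that
$\alpha\le\tau/2$. Only finitely many $\alpha_i$ differ from
$1/\mu_{i+1}$. The function
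\[\chi(t)=\int_{t+\tau}^{t+5\tau/2}u\]
takes values in $[0,1]$, equals $1$ on $[-2\tau,-\tau]$, is supported
in $[-5\tau/2,-\tau/2]$, and satisfies $|\chi^{(k)}|\le C_\tau2^kM_k$
for $k\ge0$.

\smallskip
\emph{Step 2. The scales.} Put
\[\rho(\la)=\inf_{k\ge0}M_k\la^{-k}=\prod_{k\ge1}\min(1,\mu_k/\la).\]
This function is nonincreasing, and termwise integration gives
\[\int_0^\infty\la^{-2}\log\frac1{\rho(\la)}\,d\la
=\sum_k\frac1{\mu_k}<\infty.\]
Hence the nondecreasing integers
$\omega_j=\lceil\log_2(2^j/\rho(2^j))\rceil\ge j$ satisfy
\begin{equation}\label{Eq:Omega}
\sum_j2^{-j}\omega_j<\infty,\qquad\text{and so}\qquad
\liminf_{j\to\infty}j2^{-j}\omega_j=0.
\end{equation}
Write $\tau=2^{7-j_0}$ and let $j_1\ge j_0+2$ be an integer to be
chosen. For $j\ge j_0$ define
\begin{gather*}
\la_j=2^j,\qquad\Lambda_j=2^{\max(j,j_1)},\qquad
q_j=\omega_{\max(j,j_1)},\qquad r_j=2^{-q_j},\\
\delta_j=\frac{r_{j+1}}{100\la_{j+1}^2},\qquad
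N_j=q_{j+1}+j+9,\qquad\ve_j=4^{-N_j},\\
d_j=\frac{30(2+q_{j+2}-q_{j+1})}{\la_j}+\frac{8N_j}{\Lambda_j}.
\end{gather*}
Let $\ell=r_{j_0}=r_{j_0+2}$. Since
$\delta_j/\delta_{j+1}=2^{2+q_{j+2}-q_{j+1}}$ and
$\la_j\delta_{j+1}=2^{-j-q_{j+2}}/1600$, we have
\begin{equation}\label{Eq:Numbers}
e^{-\la_jd_j/40}\delta_j\le\delta_{j+1},\qquad
30\ve_{j+1}\le\la_j\delta_{j+1}/8.
\end{equation}
Also $d_{j_0}\ge\tau/3$ and $\delta_{j_0+1}\ge\delta$. As
$N_j\le11q_{j+1}$ and $q_j$ is constant for $j\le j_1$,
\[\sum_{j\ge j_0}d_j\le120\cdot2^{-j_0}+88j_12^{-j_1}\omega_{j_1}
+296\sum_{j>j_1}2^{-j}\omega_j.\]
By \eqref{Eq:Omega} we can fix $j_1$ so that
\begin{equation}\label{Eq:Choice}
\sum_{j\ge j_0}d_j\le\tau,\qquad
C_\tau\sum_{j\ge j_0}\Lambda_j^{-1}\le C_\tau(j_1+1)2^{-j_1}\le\eta.
\end{equation}
These choices do not depend on the model. Put $t_{j_0}=-2\tau$ and
$t_{j+1}=t_j+d_j$. The numbers $t_j$ increase to a limit
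$t_\infty\le-\tau$.

\smallskip
\emph{Step 3. The weights.} For an integer $N\ge1$ let
\[\varphi_N(s)=c_N\int_s^\infty\Big(\frac{\sin x}x\Big)^{2N}dx,\]
where $c_N$ is chosen so that $\varphi_N(-\infty)=1$. The integral over
$[-1,1]$ is at least $2^{1-N}$ and the integral over $[4,\infty)$ is at
most $4^{1-2N}$. Hence $\varphi_N\le4^{-N}$ on $[4,\infty)$ and
$\varphi_N\ge1-4^{-N}$ on $(-\infty,-4]$. The function
\[b_j(t)=\varphi_{N_j}\big(\Lambda_j(t-t_j-d_j/2)/N_j\big)\]
is entire of exponential type at most $2\Lambda_j$. On the real line it
takes values in $[0,1]$, it is at least $1-\ve_j$ for $t\le t_j$, and
it is at most $\ve_j$ for $t\ge t_{j+1}$. In particular
$b_j-b_{j-1}\ge-\ve_{j-1}$ everywhere. Set $W_{j_0-1}=0$ and
\[W_j=(1-2\ve_{j_0})b_j+2\ve_{j_0}-2\ve_j,\qquad w_j=W_j-W_{j-1}.\]
Since $\ve_j\le\ve_{j-1}/4$, we have $w_j\ge0$. Moreover
$\sum w_j\le1$, and
\begin{equation}\label{Eq:Window}
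W_{j-1}\le1/2,\qquad W_{j+1}\ge1-3\ve_{j+1}
\qquad\text{on }[t_j,t_{j+1}].
\end{equation}
By Bernstein's inequality \cite[Chapter 11]{Bo}, an entire function of
exponential type at most $\Lambda$ which is bounded by $1$ on $\R$ has
its $k$th derivative bounded by $\Lambda^k$ there. Thus
$|w_j^{(k)}|\le(2\Lambda_j)^k$.

\smallskip
\emph{Step 4. The function $H$.} Write $H_j=H_{\la_j,r_j}$. For
$-3\tau\le t\le0$ let
\[H(t,z,v)=H_0(z,v)+\chi(t)\sum_{j\ge j_0}w_j(t)(H_j-H_0)(z,v).\]
For $0\le t\le3\tau$ let $H(t,z,v)=H(-t,z,\bar v)$, and extend $H$ with
period $6\tau$. The pieces fit together because $H=H_0$ near the
multiples of $3\tau$. This gives part a.

We have $r_j\le\rho(\Lambda_j)/\Lambda_j$, so
$r_j\Lambda_j^k\le M_k/\Lambda_j$ for all $k$. By $H2$ the series may
be differentiated termwise, and \eqref{Eq:Choice} gives
\begin{align*}
|\partial_t^k\partial_z^l(H-H_0)|
&\le\sum_{i=0}^k\binom kiC_\tau2^iM_i
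\sum_j(2\Lambda_j)^{k-i}r_j\Lambda_j^l\,|v|\\
&\le\eta\,4^kM_{k+l}|v|.
\end{align*}
This is part b.

\smallskip
\emph{Step 5. The solutions.} Fix $\theta\in\Theta$ and put
$\zeta=z-\theta$.

\smallskip
\noindent\textit{Claim: If $t_j\le t\le t_{j+1}$ and
$\delta_{j+1}\le|\zeta|\le\delta_j$, then
$\xi(t,z)\operatorname{sgn}\zeta\le-\la_j|\zeta|/40$.}

\smallskip
\noindent\textit{Proof of Claim:} Here $\chi(t)=1$. Compare $H$ with the
finite convex combination
\[\tilde H=\sum_{i=j_0}^jw_iH_i+(1-W_j)H_{j+1}.\]
It is obtained from $H$ by moving the total weight $1-W_{j+1}$ onto
$H_{j+1}$. By $H1$ and \eqref{Eq:Window}, the function $H-\tilde H$ is
$30\ve_{j+1}$-Lipschitz in $v$, and the indices $j$ and $j+1$ together
carry weight at least $1/2$ in $\tilde H$. Condition $H3$ applies to
$\tilde H$ with $\la=\la_{j+1}$ and $r=r_{j+1}$. Since $\sin x\ge x/2$
on $[0,1]$, we obtain from $N2$ and \eqref{Eq:Numbers} that
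\[\nu_n[H]\operatorname{sgn}\zeta\le-\la_j|\zeta|/4+30\ve_{j+1}
\le-\la_j|\zeta|/8.\]
Division by $\nu_1[H]\in[1/2,5]$ proves the claim.

\smallskip
By the claim, a solution cannot leave either of the strips
$|\zeta|\le\delta_j$ and $|\zeta|\le\delta_{j+1}$ during
$[t_j,t_{j+1}]$. Together with \eqref{Eq:Numbers}, the claim also shows
that $|\zeta(t_j)|\le\delta_j$ implies
$|\zeta(t_{j+1})|\le\delta_{j+1}$.

Now $-t'\in[t_{j_0},t_{j_0+1}]$ and $|z'-\theta|\le\delta_{j_0+1}$. By
Peano's theorem there is a solution with $z(-t')=z'$. By induction it
continues up to $t_\infty$ and satisfies $|\zeta|\le\delta_j$ on
$[t_j,t_{j+1}]$. So it reaches $\theta$ at $t_\infty$. By $H4$ we may
continue it by the constant $\theta$ up to $t=0$. In the same way we
get a solution $\tilde z$ on $[-t'',0]$ which goes from $z''$ to
$\theta$. The definition of $H$ gives $\xi(-t,z)=-\xi(t,z)$, so
$\tilde z(-t)$ is a solution on $[0,t'']$. Joining the two solutions at
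$t=0$ proves part c.
\end{proof}

\begin{Remark}\label{Rem:Time}
A solution in part c gives a trajectory of the field
$\nu[H(t,z,\cdot)]$. One introduces the time $s$ by $ds=dt/\nu_1$ and,
if $n=3$, finds the middle coordinate by integration. This trajectory
takes time at most $8\tau$. Since $t$ increases strictly along
trajectories, different choices of $z''$ for the same $t''$ give
trajectories which separate. Hence $T\le8\tau$ whenever
$-2\tau\le t\le-5\tau/3$ and $|z-\theta|\le\delta$.
\end{Remark}

\section{Non-quasianalytic envelopes}\label{Sec:Examples}

Our first example is the converse of Theorem \ref{Th:Unique}.

\begin{Theorem}\label{Th:Plane}
Let $M$ be a weight sequence which is not quasianalytic. Let
$A=X=\R^2$, $F(t,z)=(-t+2z,-t-2z)$ and $K_a=\R^2_+$ for all $a$. There
are generating sets $\J_a$ of class $C^M$, with $0\notin\J_a$, and
nonempty open sets $U_1,U_2\subset\R^2$ such that for all $a\in U_1$
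and $b\in U_2$ some trajectory goes from $a$ to $b$. Moreover $T\le8$
on $U_1$.
\end{Theorem}

\begin{proof}
Take $\tau=\eta=1$ and the corresponding $\ell$. Let $\Theta=\{0\}$ and
let $H_0(v)=-v_1+2|v_2|$, the support function of the segment
$S=\{-1\}\times[-2,2]$. Put
\[H_{\la,r}(z,v)=\sum_\pm\frac{1\pm\sin\la z}2
\max\{H_0(v),\,(r-1)v_1\pm v_2\}.\]
This is the support function of a set which contains $S$ and lies in
the trapezoid
\[S'=\{p:-1\le p_1\le-3/4,\ |p_2|\le-2p_1\}.\]
So $H1$ holds. Each maximum lies between $H_0(v)$ and $H_0(v)+r|v|$,
which gives $H2$.

The vector $p=(r-1,\sin\la z)$ satisfies
$\langle p,v\rangle\le H_{\la,r}(z,v)$, with equality when
$3|v_2|\le rv_1$. In the situation of $H3$, let $p^i$ be this vector
for $(\la_i,r_i)$ and let $v=-\sum w_ip^i$. Then $v_1\ge3/4$ and
$|v_2|\le\la|z|\le r/100$. So equality holds at $v$ for every $i$, and
$N1$ gives $\nu[H]=v$. This is $H3$. For $z=0$ we have $v_2=0$, and the
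same argument, with the vector $(-1,0)$ for $H_0$, gives $H4$.

Let $H$ be given by Proposition \ref{Prop:Cascade}. For $a=(t,z)$ let
$S_a$ be the compact convex set with support function $H(t,z,\cdot)$.
Then $S\subset S_a\subset S'$. The linear isomorphism $F^*$ maps the
standard simplex onto $S$, and it maps $\R^2_+$ onto the cone
$|p_2|\le-2p_1$. Hence $\J_a=(F^*)^{-1}S_a$ generates $\R^2_+$ and does
not contain $0$. Its gauge is $G(a,x)=H(t,z,F^{-1}x)$, so $\J$ is of
class $C^M$ and $\nu(a)=\nu[H(t,z,\cdot)]$. By Remark \ref{Rem:Time} we
can take $U_1=(-2,-5/3)\times(-\delta,\delta)$ and
$U_2=(5/3,2)\times(-\delta,\delta)$.
\end{proof}

To reach the bound of Theorem \ref{Th:L2} we need many attracting strips
at once. We obtain them by placing many vertices around a cylinder.
Write $h_D$ for the support function of a set $D$, and let
\begin{gather*}
u(\theta)=(\cos\theta,\sin\theta,0),\qquad e_3=(0,0,1),\\
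Z=\{p\in\R^3:p_1^2+p_2^2\le1,\ |p_3|\le3\}.
\end{gather*}

\begin{Lemma}\label{Lem:Cylinder}
For every $\ell\in(0,1/4]$ there is a model in $\R^3$ with spacing
$\ell$ in which $\Theta=\ell\mathbb Z\cap(-1/4,1/4)$,
$H_0(z,v)=h_Z(v)-2\langle u(z),v\rangle$ and $H_{\la,r}\ge H_0$.
\end{Lemma}

\begin{proof}
Given $\la$ and $r$, for $\sigma\in\{0,\pi/2,\pi,3\pi/2\}$ put
\begin{gather*}
p_\theta^\sigma=(1+r)u(\theta)+2\sin(\sigma-\la\theta)e_3,\qquad
Z^\sigma=\co\big(Z\cup\{p_\theta^\sigma:\theta\in\Theta\}\big),\\
c_\sigma(z)=\frac{1+\cos(\la z-\sigma)}4,\qquad
H_{\la,r}(z,v)=\sum_\sigma c_\sigma(z)h_{Z^\sigma}(v)
-2\langle u(z),v\rangle.
\end{gather*}
The coefficients $c_\sigma$ are nonnegative with sum $1$, and the
product formula for the sine and cosine gives
\begin{equation}\label{Eq:Vertex}
\sum_\sigma c_\sigma(z)p_\theta^\sigma
=(1+r)u(\theta)+\sin\big(\la(z-\theta)\big)e_3.
\end{equation}
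The sets $Z^\sigma$ lie in the cylinder of radius $5/4$ and half-height
$3$. Since $2\cos(1/2)>7/4$, condition $H1$ holds. Condition $H2$
follows from $0\le h_{Z^\sigma}(v)-h_Z(v)\le r|v|$.

Consider the situation of $H3$. Put $\zeta=z-\theta$ and
\[v=2u(z)-\sum_iw_i\big((1+r_i)u(\theta)+\sin(\la_i\zeta)e_3\big).\]
By \eqref{Eq:Vertex} and $N1$, it is enough to show that
$p_\theta^\sigma$ maximizes $\langle\cdot,v\rangle$ on $Z^\sigma$ for
every $\sigma$ and every pair $(\la_i,r_i)$. In the orthonormal basis
$u(\theta),u'(\theta),e_3$ the coordinates of $v$ satisfy
\[x_1\ge1/2,\qquad|x_2|\le2|\zeta|,\qquad|x_3|\le\la|\zeta|.\]
Thus $h_Z(v)\le x_1+x_2^2+3|x_3|$. Since $\la^2|\zeta|\le r/100$,
\[\langle p_\theta^\sigma,v\rangle-h_Z(v)
\ge r/2-4\zeta^2-5\la|\zeta|>0.\]
If $\theta+d$ is another point of $\Theta$, then $r\le\ell\le|d|<1/2$
and $1-\cos d\ge d^2/3$. Hence
\begin{align*}
\langle p_\theta^\sigma-p_{\theta+d}^\sigma,v\rangle
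&\ge(1+r_i)\big((1-\cos d)x_1-|d||x_2|\big)-2\la|d||x_3|\\
&\ge|d|\big(\ell/6-5\la^2|\zeta|\big)>0.
\end{align*}
This proves $H3$. In the situation of $H4$ we use the point
$u(\theta)\in Z$ for $H_0$. The corresponding vector $v$ is a positive
multiple of $u(\theta)$. So $u(\theta)$ maximizes
$\langle\cdot,v\rangle$ on $Z$ and $p_\theta^\sigma$ maximizes it on
$Z^\sigma$, and $N1$ applies again.
\end{proof}

In the remaining examples $X=\R^3$ and $F$ is the identity. The sets
$\J_a$ will be compact and convex with nonempty interior, and they will
lie in $\{p_1\le-1/2\}$. Such a set generates the polar cone of
$K_a=\{x:\langle p,x\rangle\ge0\text{ for all }p\in\J_a\}$, and $K_a$ is
closed, convex and pointed with nonempty interior. So it is enough to
specify the gauge.

\begin{Theorem}\label{Th:Sharp}
Let $M$ be a weight sequence which is not quasianalytic, and let
$\Psi\ge0$ be a nondecreasing function on $[0,\infty)$ with
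$\Psi(s)/s^2\to\infty$ as $s\to\infty$. On $A=\R^2\times(-1/2,1/2)$
there is a family $\J$ of class $C^M$ such that, for the identity
objective, $\Psi(1/T)$ is not locally integrable. In particular, one
family can be chosen so that $1/T\notin L^p_{loc}$ for every $p>2$.
\end{Theorem}

\begin{proof}
For $k\ge1$ choose a power of two $\tau_k\le2^{-k}$ such that
$\tau_k^2\Psi(1/(8\tau_k))\ge2^k$. Apply Proposition
\ref{Prop:Cascade} with $\tau=\tau_k$ and $\eta=2^{-k}$ to the model of
Lemma \ref{Lem:Cylinder}. This gives $\ell_k$, $\Theta_k$ and
$H^{(k)}$, while $H_0$ is the same for all $k$. The endpoints of the
interval $I_k=[6\cdot2^{-k},12\cdot2^{-k}]$ are multiples of $6\tau_k$.
Define
\[G(a,v)=H^{(k)}(t-3\tau_k,z,v)\quad\text{if }t\in I_k,\]
and $G(a,v)=H_0(z,v)$ for all other $t$. The $k$th piece equals $H_0$
near the endpoints of $I_k$. By part b of the proposition, $G-H_0$ is
therefore the sum of a series of smooth functions of $a$ whose $k$th
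term has derivatives bounded by $2^{-k}4^{|\beta|}M_{|\beta|}|v|$.
Hence \eqref{Eq:Class} holds. The set $\J_a$ with support function
$G(a,\cdot)$ contains $Z-2u(z)$ and lies in $\{p_1\le-1/2\}$.

Let $\Omega=[0,6]\times[0,1]\times[-1/3,1/3]$. The interval $I_k$ is a
union of periods, each corresponding to $[-3\tau_k,3\tau_k]$. By Remark
\ref{Rem:Time}, we have $T\le8\tau_k$ when $t$ lies in a part of $I_k$
of length $|I_k|/18$ and $z$ lies within $2^{-25}\ell_k\tau_k^2$ of
$\Theta_k$. These intervals in $z$ are disjoint, and there are at least
$1/(4\ell_k)$ of them. Consequently
\[|\{a\in\Omega:t\in I_k,\ T(a)\le8\tau_k\}|
\ge2^{-28}\,2^{-k}\tau_k^2.\]
Each $k$ thus contributes at least $2^{-28}$ to
$\int_\Omega\Psi(1/T)$, and the integral is infinite. For the last
statement take $\Psi(s)=s^2\log(1+s)$.
\end{proof}

By adding variables on which $F$ and $\J$ do not depend, one gets the
same conclusion for every $n\ge3$. We have not determined the best
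integrability of $1/T$ for $n=2$.

In \cite{G} continuity is tested on one envelope at a time. Our last
example shows that the hypothesis of Theorem \ref{Th:Unique} cannot be
weakened in this way.

\begin{Example}\label{Ex:Pointwise}
On $A=(-1/2,1/2)\times\R^2$ there is a family whose envelopes are all
real analytic and for which $T(0)<\infty$, with the identity objective.

For $j\ge3$ let $I_j=[2^{-j},3\cdot2^{-j-1}]$, $r_j=4^{-j}/200$ and
$\la_j=12\cdot2^j$. Put
\[Z_j^\pm=\co\big(Z\cup\{(1+r_j)u(\theta)\pm e_3:\theta\in I_j\}\big),
\qquad g_j^\pm=h_{Z_j^\pm}-h_Z,\]
and define
\[G(a,v)=h_Z(v)-2\langle u(t),v\rangle
+\sum_{j\ge3}\sum_\pm\frac{1\mp\tanh\la_jz}2\,g_j^\pm(v).\]
If $g_j^\pm(v)>0$, then $(v_1,v_2)\ne0$, and its polar angle $\vartheta$
satisfies $(1+r_j)\cos(\vartheta-\theta)>1$ for some $\theta\in I_j$.
So $\vartheta$ is within $\sqrt{2r_j}=2^{-j}/10$ of $I_j$. These
neighborhoods of the intervals $I_j$ are disjoint. Hence for each $v$
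at most one index $j$ contributes, and $G(\cdot,v)$ is real analytic.
For the same reason
$h_Z+\sum_jg_j^{\sigma_j}=\sup_jh_{Z_j^{\sigma_j}}$ for every sequence
of signs $\sigma_j$. Averaging over independent random signs shows that
$G(a,\cdot)$ is sublinear. The corresponding set $\J_a$ contains
$Z-2u(t)$ and lies in $\{p_1\le-1/2\}$. Since $0\le g_j^\pm\le r_j|v|$,
the family is continuous in the Hausdorff metric, so it is $c$-regular
in the sense of \cite{G}.

We have $g_j^+(\bar v)=g_j^-(v)$, and $g_j^+(v)\ge g_j^-(v)$ when
$v_3\ge0$. Therefore $G(a,v)\le G(a,\bar v)$ when $zv_3\ge0$. By
uniqueness of the minimizer, $z\nu_3\ge0$ everywhere, and $\nu_3=0$ when
$z=0$. If $t\in I_j$ and $|z|\le z_j:=r_j/(8\la_j)$, then
\[\nu=(1-r_j)u(t)+\tanh(\la_jz)e_3\]
by $N1$, because the points $(1+r_j)u(t)\pm e_3$ maximize the inner
product with this vector on $Z_j^\pm$.

Follow a solution of $dz/dt=\nu_3/\nu_1$ backward, starting from
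$z=z_3$ at the right endpoint of $I_3$. Then $|z|$ never increases. If
$|z|\le z_j$ on entering $I_j$, then $|z|$ shrinks across $I_j$ by a
factor of at least $\exp(\la_j|I_j|/2)=e^3>8=z_j/z_{j+1}$. So the
solution reaches $z=0$ at $t=0$. As $z\equiv0$ is also a solution, two
different trajectories start at the origin.
\end{Example}

\end{document}
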